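\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\Mc}{\check{M}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\Gt}{\widetilde{\Gamma}}
\newcommand{\ct}{\widetilde{c}_N}
\newcommand{\Th}{\widehat{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
\textbf{The price of making conditional and expected generalization errors agree}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
The generalization error of a fitted rule and the expected generalization
error of the algorithm that produced it can stay apart at every sample size,
even for least squares. We show that this gap can be removed from any
learning algorithm, and we determine the cost. Suppose that the density of an
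observation relative to a known distribution is at most $e^b$, where
$b\gtrsim\log n$; this covers every distribution on $e^b$ points. Given an
algorithm that uses $n$ observations, $m\le n$ further observations and $K$
refits, we construct an algorithm whose expected error is larger by at most
$O(m^{-1/2})$ and whose two generalization errors differ in root mean square
by at most a constant times
\[
\min\left\{1,\ \sqrt{\frac{nb}{m\,\min(m,\log K)}}\right\}.
\]
A matching lower bound shows that this rate is optimal in all four arguments.
Thus the errors can be made to agree uniformly exactly when
$m/\sqrt{nb}\to\infty$, whereas bagging needs $m/n\to\infty$. No stability,
margin or complexity condition is imposed. The same rate holds for the
marginal mean outcome in single-stage decision problems.
\end{abstract}

\section{Introduction}
The conditional generalization error of a learning procedure is the error
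rate of the rule fitted to the data at hand. The expected generalization error
is the average of that rate over training sets. The first matters to someone
who will deploy the rule, and the second to someone who will repeat the study
or compare algorithms. Laber and Qian (2018) showed that the two can differ in
the limit even for a linear classifier fitted by least squares, and that where
they do merge, they do not merge uniformly. Each therefore needs its own
theory of inference (Laber and Murphy, 2011; Bates et al., 2024). The expected
error is the harder target: assumption-free black-box tests about it have
little power unless the data set is many times larger than the training set
(Luo and Barber, 2024).

These results take the algorithm as given. We ask whether an arbitrary
algorithm can be replaced by an equally accurate one whose two errors agree,
uniformly over generative models. The standard general remedy is to average
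fits to subsamples (Breiman, 1996; B\"uhlmann and Yu, 2002), which has
assumption-free stability guarantees (Soloff et al., 2024; see also Barber and
Samworth, 2026). With subsamples of size $n$ from $N$ observations, it bounds
the standard deviation of the conditional error by $\sqrt{n/N}$. This requires
$N/n\to\infty$, and the requirement is real already for least squares.
Confidence boosting (Schapire, 1990) also multiplies the sample size, and it
controls only one tail. Replicable algorithms (Impagliazzo et al., 2022) use
shared randomness to meet the stronger demand that the fitted rule itself be
reproduced. Trade-offs between data and black-box calls are known in private
estimation (Linder et al., 2025; Steinke and Steinke, 2025), but the accuracy
guarantees there are informative when the statistic is already stable or
concentrated.

We give the minimax answer up to universal constants. Let each observation
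carry about $b$ bits, in the sense made precise below. To bring the two errors
within $\eps$ of each other using $m\le n$ extra observations and $K$ refits,
it is necessary and sufficient that
\[
m\gtrsim \frac{\sqrt{nb}}{\eps}
\qquad\mbox{and}\qquad
\log K\gtrsim\frac{nb}{m\eps^2}.
\]
The statistical price is the square root of the size of the training set in
bits, and it does not involve the complexity of the rules. When $b=o(n)$, a
vanishing fraction of extra data makes the errors agree, and a fixed fraction
makes them agree at rate $\sqrt{b/n}$. One held-out interval then covers both.
The computational price is exponential in $\eps^{-2}$, and no black-box method
avoids it.

Section 2 gives the construction and the lower bound for classification.
Section 3 treats single-stage decision problems, and Section 4 discusses the
scope of the results. The longer proofs are in the Appendix.

\section{Agreement of generalization errors in classification}
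The observations are independent copies of $Z=(X,Y)\sim P$, taking values in a
measurable space $\mathcal Z$, with $Y\in\{-1,1\}$. All maps are assumed
measurable. A rule $c$ has loss $\ell(c;Z)=\one\{c(X)\ne Y\}$ and error
$M(c)=P\ell(c;Z)$. A randomized rule is a distribution $\rho$ over rules, from
which a rule is drawn for each prediction; its error is
$M(\rho)=\int M\,d\rho$. An algorithm $\Gamma$ maps $n$ observations, and
possibly a random seed, to a rule $\widehat c_n$. Its conditional error is
$M(\widehat c_n)$ and its expected error is
$M_n(\Gamma)=\E M(\widehat c_n)$. We write $\|\cdot\|$ for the $L^2$ norm over
the data and all auxiliary randomness, and $C$ for universal constants.

A \emph{wrapper with budget $(m,K)$} receives $N=n+m$ observations. It may run
$\Gamma$ at most $K$ times, on adaptively chosen data sets, and it sees each
fitted rule in full. When $K=\infty$ it may use complete knowledge of
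$\Gamma$. It returns a randomized rule $\ct$ and a real statistic $\Mt$. We
denote the resulting algorithm by $\Gt$, so that $M_N(\Gt)=\E M(\ct)$. We use
two conditions.
\begin{itemize}
\item[(A1)] $P\le e^b\nu$ as measures, where the number $b$ and the
probability distribution $\nu$ are known.
\item[(A2)] $1\le m\le n$, $\;b\ge4\log(40n)$, and $2\le K\le\infty$.
\end{itemize}
If $|\mathcal Z|\le e^b$, then (A1) holds for every $P$, with $\nu$ uniform.
It also covers continuous inputs, for example those with a bounded density on
a cube. The lower limit on $b$ can always be met by enlarging $b$. Define
\begin{equation}\label{rate}
\eps_*=\min\left\{1,\ \sqrt{\frac{nb}{m\,\min(m,\log K)}}\right\}.
\end{equation}

\subsection{Behavior of least squares and of bagging}
The following example shows the phenomenon identified by Laber and Qian
(2018). Let $(X,Y)$ equal $(1,1)$ with probability $2/3$ and $(2,-1)$
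otherwise, and classify by the sign of the least squares line through the
origin. Since $PXY=0$, the conditional error is asymptotically $1/3$ or $2/3$
with equal probabilities, while the expected error tends to $1/2$.

Now randomize over the fits to all subsamples of size $n$ from $N$
observations. The error of this rule is a $U$-statistic, so its variance is at
most $n/(4N)$ (Hoeffding, 1948). If $N/n\to r\in(1,\infty)$, the central limit
theorem shows that it converges in law to
$2/3-\Phi(\mathbb Z/\sqrt{r-1})/3$, with $\mathbb Z$ standard normal (compare
B\"uhlmann and Yu, 2002). Hence no fixed multiple of the sample size lets
bagging close the gap.

\subsection{A wrapper under which $M(\ct)$ and $M_N(\Gt)$ agree}
We construct a target $T$ that has small variance, is not much larger than the
error of the bagged rule, and is not much smaller than the error of a second
rule built from refits. A mixture of the two rules then has error close to
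$T$.

Let $\mathcal D=\{2,4,8,\ldots\}$. For a bounded function $u$ and a
probability measure $\mu$, define the soft maximum
\[
\Psi_\mu(u)=\log\sum_{j\in\mathcal D}e^{-j}\,(\mu e^{ju})^{1/j}.
\]
Let $w_j=e^{-j-\Psi_\mu(u)}(\mu e^{ju})^{1/j}$, so that $\sum_jw_j=1$. Let
$\mu_j$ be the probability measure proportional to $e^{ju}\mu$, and put
$\mu^u=\sum_jw_j\mu_j$. This is a mixture of the Gibbs distributions used in
PAC-Bayesian analysis (Catoni, 2007).

Put $m_0=\lfloor m/3\rfloor$. If $\min\{m_0,(\log K)/70\}<1$, the wrapper runs
$\Gamma$ on $n$ observations and reports the error on the other $m$. In the
rest of the construction, and in Lemma \ref{key}, we exclude this trivial
case. Set
\[
t=\frac{m_0}{8(n+m_0)},\qquad
\alpha^{-2}=\min\Big\{m_0,\frac{\log K}{70}\Big\},\qquad
\zeta=4b+2,\qquad \sigma=2\gamma\alpha,
\]
where $\gamma$ is the smallest power of two with $2\gamma^2\ge\zeta$. Split
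the data into a pool indexed by $I=\{1,\ldots,n+m_0\}$, a validation set of
size $m_0$, and a calibration set of size $m_0$. Write $\Mh$ and $\Mc$ for the
empirical errors on the last two sets, respectively. To \emph{thin} a set at
rate $s$ is to delete each element independently with probability $s$. Let
$\eta_s$ be the law of the set that remains when $I$ is thinned at rate $s$.

For $S\subseteq I$, let $Q_S$ be the law, given the pool, of the following
perturbed fit.
\begin{enumerate}
\item Thin $S$ at rate $t$, leaving $S'$. Independently draw $J$ with
$\Pr(J=j)=2^{-j-1}$, $j\ge0$.
\item If $0\le n-J\le|S'|$, choose $n-J$ observations from $S'$ uniformly
without replacement, add $J$ independent draws from $\nu$, and apply $\Gamma$
to these $n$ points in random order.
\item Otherwise return a dummy rule $\bot$ whose loss is identically one.
\end{enumerate}
Let $\overline Q$ be the bagged rule, that is, the law of the fit to a
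uniformly chosen ordered $n$-subset of the pool. The target is
\begin{equation}\label{target}
T=\sigma\,\Psi_{\eta_t}(G/\sigma),
\qquad\mbox{where}\qquad
G(S)=-\alpha\,\Psi_{Q_S}(-\Mh/\alpha).
\end{equation}
The soft minimum $G$ limits the influence of harmful observations, and the
outer soft maximum limits the influence of helpful ones. Composing the two is
analogous to the regularization of Lasry and Lions (1986). The draws from
$\nu$ can replace helpful observations that have been deleted, and this keeps
$T$ from being too large.

The wrapper evaluates (\ref{target}) by simulation. Let
$R=\lceil e^{20/\alpha^2}\rceil$. Draw $S_1,\ldots,S_R$ from $\eta_t$, and let
$\widehat Q_r$ be the empirical law of $R^2$ draws from $Q_{S_r}$. Define
\[
\widehat G_r=-\alpha\Psi_{\widehat Q_r}(-\Mh/\alpha),\qquad
\Th=\sigma\Psi_{\mathrm{unif}}(\widehat G/\sigma),\qquad
\rho_1=\frac1R\sum_{r=1}^R\widehat Q_r^{\,-\Mh/\alpha},
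\]
where $\mathrm{unif}$ is the uniform law on $\{1,\ldots,R\}$. In $\rho_1$,
replace $\bot$ by any fixed rule. Let $\rho_0$ be the empirical law of $R$
draws from $\overline Q$. The wrapper returns
\[
\Mt=\min\big[\Mc(\rho_0),\ \max\{\Th,\Mc(\rho_1)\}\big],
\qquad \ct=(1-w)\rho_0+w\rho_1,
\]
where $w$ is the smallest number in $[0,1]$ for which $\Mc(\ct)=\Mt$. Such a
number exists because $\Mt$ lies between $\Mc(\rho_0)$ and $\Mc(\rho_1)$. The
number of refits is at most $R^3+R\le e^{70/\alpha^2}\le K$.

\begin{lem}\label{key}
Assume (A2). For every $\Gamma$ and $P$:
\begin{itemize}
\item[(a)] $\mathrm{Var}(T)\le C\sigma^2/t$;
\item[(b)] if (A1) holds, then $\|\{T-\Mh(\overline Q)\}_+\|\le C\sigma$;
\item[(c)] $\|\Th-T\|\le C\sigma$ and $\|\{M(\rho_1)-\Th\}_+\|\le C\sigma$.
\end{itemize}
\end{lem}
\noindent
The lemma is proved in the Appendix. It yields the upper bound.

\begin{thm}\label{upper}
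Assume (A1) and (A2). The wrapper above has budget $(m,K)$, and for every
algorithm $\Gamma$,
\begin{itemize}
\item[(i)] $M_N(\Gt)\le M_n(\Gamma)+C/\sqrt m$;
\item[(ii)] $\|M(\ct)-M_N(\Gt)\|\le C\eps_*$;
\item[(iii)] $\|\Mt-M(\ct)\|\le C/\sqrt m$.
\end{itemize}
The same holds for any loss with values in $[0,1]$. Statements (i) and (iii)
do not require (A1).
\end{thm}
\begin{proof}
In the trivial case $\eps_*\ge0.4$ and the claims are immediate. Otherwise let
$\delta=\max_{i=0,1}|\Mc(\rho_i)-M(\rho_i)|$. The calibration set is
independent of $(\rho_0,\rho_1)$, so $\|\delta\|\le m_0^{-1/2}$. We have
$|\Mt-M(\ct)|\le\delta$, which gives (iii). Together with
$\E\Mt\le\E\Mc(\rho_0)=M_n(\Gamma)$, it also gives (i).

By the definition of $\Mt$,
\[
|M(\ct)-\Th|\le\{\Th-M(\rho_0)\}_++\{M(\rho_1)-\Th\}_++2\delta .
\]
Moreover $\|M(\rho_0)-\Mh(\overline Q)\|\le R^{-1/2}+m_0^{-1/2}\le2\alpha$.
Parts (b) and (c) of Lemma \ref{key} now give $\|M(\ct)-T\|\le C\sigma$. By
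part (a), the standard deviation of $M(\ct)$ is at most $C\sigma/\sqrt t$. It
is also at most one. Since $1/t\le80n/m$ and
$\sigma^2\le Cb/\min(m,\log K)$, statement (ii) follows.
\end{proof}

Because $\eps_*\ge m^{-1/2}$, Chebyshev's inequality shows that the single
interval $\Mt\pm C\eps_*/\sqrt\omega$ contains both $M(\ct)$ and $M_N(\Gt)$
with probability at least $1-\omega$. This holds in finite samples, and hence
along any moving sequence of models satisfying (A1). Note that $M_N(\Gt)$ is
the expected error at the full available sample size.

Randomized predictions can be avoided when the input marginal of $\nu$ has no
atoms. Partition the inputs into cells of $\nu$-probability at most
$e^{-b}/m$, and draw one rule from $\ct$ independently for each cell. Given
$\ct$, the error of the resulting deterministic classifier has mean $M(\ct)$
and variance at most $1/(4m)$, so (i)--(iii) continue to hold under (A1).

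\subsection{A matching lower bound}
The rate (\ref{rate}) cannot be improved, even if the wrapper may lose a
constant amount of accuracy.

\begin{thm}\label{lower}
There are universal constants $C$ and $n_0$ with the following property.
Assume (A2) and $n\ge n_0$. There is a classification problem with
$|\mathcal Z|\le e^b$ such that every wrapper with budget $(m,K)$ that
satisfies $M_N(\Gt)\le M_n(\Gamma)+1/8$ for all $\Gamma$ and $P$ has
\[
\sup_{\Gamma,P}\|M(\ct)-M_N(\Gt)\|\ge\eps_*/C
\qquad\mbox{and}\qquad
\sup_{\Gamma,P}\|\Mt-M_N(\Gt)\|\ge\eps_*/C .
\]
Throughout, $\Gamma$ may be restricted to deterministic, permutation invariant
algorithms.
\end{thm}

The proof is in the Appendix. It uses a decoding problem in which a few
observations carry about $b$ bits of information each, so that the total
information in a sample fluctuates substantially.

The second inequality shows that making the expected error estimable is no
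cheaper than making the two errors agree. Taking $K=\infty$ shows that the
threshold $m\asymp\sqrt{nb}$ is statistical: it applies even when $\Gamma$ is
fully known. Taking $b=n$ shows that some condition like (A1) is necessary,
since then $\eps_*=1$ for every $m\le n$. When $b\asymp\log n$ and
$m\asymp n$, the number of refits needed for a small fixed precision $\eps$ is
$n^{\Theta(1/\eps^2)}$.

\section{Agreement of marginal mean outcomes in decision making}
Now let $Z=(X,A,Y)$, where $A\in\{-1,1\}$ is a decision and $Y\in[0,1]$ is an
outcome to be maximized. We assume (C1) that the propensity
$\pi(a;x)=P(A=a\mid X=x)$ is known and at least $\pi_0>0$; (C2) that there is
no unmeasured confounding; and (C3) that the observed outcome is the potential
outcome under the decision taken. The marginal mean outcome of a decision rule
$d$ is then
\[
V(d)=P\left[\frac{Y\one\{A=d(X)\}}{\pi(A;X)}\right]
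\]
(Qian and Murphy, 2011). Write $V_n(\Gamma)$ for the expectation of $V$ at the
rule fitted by $\Gamma$.

\begin{cor}
Assume (A1), (A2) and (C1)--(C3). There is a wrapper with budget $(m,K)$,
returning a rule $\widetilde d_N$ and a statistic $\widetilde V$, such that
for every $\Gamma$,
\[
V_N(\Gt)\ge V_n(\Gamma)-\frac{C}{\pi_0\sqrt m},\qquad
\|V(\widetilde d_N)-V_N(\Gt)\|+\|\widetilde V-V_N(\Gt)\|
\le\frac{C\eps_*}{\pi_0}.
\]
The rate $\eps_*$ is optimal in the sense of Theorem \ref{lower}, already for
balanced randomized trials with binary outcomes.
\end{cor}
\begin{proof}
Apply Theorem \ref{upper} to the loss
$1-\pi_0Y\one\{A=d(X)\}/\pi(A;X)$. For optimality, take the problem of Theorem
\ref{lower}, let $A$ be an independent random sign, and let the outcome
indicate whether $A$ equals the label. Then $V(d)=1-M(d)$, and either data set
can be generated from the other. The sample space doubles in size, which the
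count in Section \ref{lowerproof} allows.
\end{proof}

Thus two independent replications of a trial, analyzed with the wrapped
algorithm, yield treatment rules whose values differ by $O_P(\eps_*)$ for
fixed $\pi_0$. The base algorithm may use a misspecified model, and the
treatment effect may vanish on part of the population.

\section{Discussion}
The separation between conditional and expected generalization errors can be
removed from any algorithm, at the price given by (\ref{rate}). The results
concern the wrapped algorithm. They do not give a two-sided interval for
$M_n(\Gamma)$ itself, so they do not conflict with Luo and Barber (2024). The
benchmark for accuracy is $\Gamma$ trained on $n$ observations, and on a
favorable sample the wrapper may give up some accuracy in order to stay near
its target.

Laber and Qian (2018) also consider the error of the population version of an
algorithm. No result of the present generality can include that quantity. For
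a universally consistent algorithm it is the Bayes error, to which convergence
can be arbitrarily slow (Devroye et al., 1996, Chapter 7).

The construction establishes a limit and is too expensive for routine use.
Theorem \ref{lower} shows that a faster method must exploit the structure of
the base algorithm. For linear rules in low dimension, exact minimization of
the training error already makes the errors agree. We do not know whether
least squares in high dimension admits an efficient replacement with the same
property. We have also not determined the sharp rate when $b=o(\log n)$.

\section*{References}
\begingroup\small\parindent0pt\parskip4pt
Alon, N., N. Gravin, T. Pollner, A. Rubinstein, H. Wang, S. M. Weinberg, and
Q. Zhang (2024). A bicriterion concentration inequality and prophet
inequalities for $k$-fold matroid unions. arXiv:2411.11741.

Barber, R. F. and R. J. Samworth (2026). Algorithmic stability via ensembling.
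arXiv:2609.10428.

Bates, S., T. Hastie, and R. Tibshirani (2024). Cross-validation: what does it
estimate and how well does it do it? \emph{J. Amer. Statist. Assoc.} 119,
1434--1445.

Blakley, G. R. and C. Meadows (1985). Security of ramp schemes. In
\emph{Advances in Cryptology: CRYPTO 84}, 242--268.

Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration
Inequalities}. Oxford University Press.

Breiman, L. (1996). Bagging predictors. \emph{Machine Learning} 24, 123--140.

B\"uhlmann, P. and B. Yu (2002). Analyzing bagging. \emph{Ann. Statist.} 30,
927--961.

Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification}. IMS Lecture
Notes 56.

Devroye, L., L. Gy\"orfi, and G. Lugosi (1996). \emph{A Probabilistic Theory
of Pattern Recognition}. Springer.

Gastpar, M., I. Nachum, J. Shafer, and T. Weinberger (2024). Fantastic
generalization measures are nowhere to be found. In \emph{ICLR}.

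Hoeffding, W. (1948). A class of statistics with asymptotically normal
distribution. \emph{Ann. Math. Statist.} 19, 293--325.

Impagliazzo, R., R. Lei, T. Pitassi, and J. Sorrell (2022). Reproducibility in
learning. In \emph{STOC}.

Laber, E. B. and S. A. Murphy (2011). Adaptive confidence intervals for the
test error in classification. \emph{J. Amer. Statist. Assoc.} 106, 904--913.

Laber, E. B. and M. Qian (2018). Generalization error for decision problems.
arXiv:1812.08696.

Lasry, J.-M. and P.-L. Lions (1986). A remark on regularization in Hilbert
spaces. \emph{Israel J. Math.} 55, 257--266.

Linder, E., S. Raskhodnikova, A. Smith, and T. Steinke (2025). Privately
evaluating untrusted black-box functions. In \emph{STOC}.

Luo, Y. and R. F. Barber (2024). The limits of assumption-free tests for
algorithm performance. arXiv:2402.07388.

Qian, M. and S. A. Murphy (2011). Performance guarantees for individualized
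treatment rules. \emph{Ann. Statist.} 39, 1180--1210.

Schapire, R. E. (1990). The strength of weak learnability. \emph{Machine
Learning} 5, 197--227.

Soloff, J. A., R. F. Barber, and R. Willett (2024). Bagging provides
assumption-free stability. \emph{J. Mach. Learn. Res.} 25(131), 1--35.

Steinke, G. F. and T. Steinke (2025). Privately estimating black-box
statistics. arXiv:2510.00322.
\par\endgroup

\section{Appendix: proofs}
We use two standard inequalities for functions of independent variables
(Boucheron et al., 2013, Chapters 3 and 4). The Efron--Stein inequality states
that $\mathrm{Var}(f)\le\sum_i\E(f-f_i)^2$ whenever $f_i$ does not depend on
the $i$th variable. For $g>0$ put
$\mathrm{Ent}(g)=\E g\log g-\E g\log\E g$. Subadditivity and the variational
formula for entropy give
\begin{equation}\label{ent}
\mathrm{Ent}(g)\le\sum_i\E\{g\log(g/g_i)-g+g_i\}
\end{equation}
whenever $g_i>0$ does not depend on the $i$th variable.

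\subsection{Properties of the soft maximum}
The functional $\Psi_\mu$ is increasing and commutes with the addition of
constants, so it is $1$-Lipschitz in the supremum norm. The number
$\psi_0=\Psi_\mu(0)$ lies in $(-2,0)$. Hence $G$ and $\widehat G_r$ take
values in $[0,1]-\alpha\psi_0$, and $T$ and $\Th$ take values in
$[0,1]+(\sigma-\alpha)\psi_0$. In particular $T\le1$ and $|\Th-T|\le1$.

By Jensen's inequality,
$e^{\Psi_\mu(u+v)-\Psi_\mu(u)}=\sum_jw_j(\mu_je^{jv})^{1/j}\ge e^{\mu^uv}$.
Therefore
\begin{equation}\label{tangent}
\Psi_\mu(u+v)\ge\Psi_\mu(u)+\mu^uv,
\qquad\mbox{and in particular}\qquad \Psi_\mu(v)\ge\mu v-2 .
\end{equation}
The next bound depends neither on the number of variables nor on the range of
$u$.

\begin{lem}\label{deletion}
Let $\xi_1,\ldots,\xi_k$ be independent Bernoulli$(t)$ variables under $\mu$,
and let $u$ be any bounded variable on the same space. Then
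\[
\sum_{i=1}^k\big\{\Psi_{\mu(\cdot\mid\xi_i=1)}(u)-\Psi_\mu(u)\big\}_+^2\le11/t .
\]
\end{lem}
\begin{proof}
Put $r_{ij}=\mu_j(\xi_i=1)/t=\mu(e^{ju}\mid\xi_i=1)/\mu e^{ju}$. The $i$th
difference is
\[
\log\sum_jw_jr_{ij}^{1/j}\le\sum_jw_j(r_{ij}^{1/j}-1)
\le\sum_jw_j\frac2j(\sqrt{r_{ij}}-1),
\]
by concavity of $x\mapsto x^{2/j}$. The square of its positive part is
therefore at most $4\sum_jw_jj^{-2}(\sqrt{r_{ij}}-1)^2$.

The Kullback--Leibler divergence dominates the squared Hellinger distance, so
$t(\sqrt{r_{ij}}-1)^2$ is at most the divergence between the laws of $\xi_i$
under $\mu_j$ and $\mu$. The $\xi_i$ are independent under $\mu$, so these
divergences sum over $i$ to at most $\mathrm{KL}(\mu_j\|\mu)$. Write
$\Lambda(j)=\log\mu e^{ju}=j\{\Psi_\mu(u)+j+\log w_j\}$. By Jensen's
inequality and $w_{2j}\le1$,
\[
\mathrm{KL}(\mu_j\|\mu)\le\log\mu_j\Big(\frac{d\mu_j}{d\mu}\Big)
=\Lambda(2j)-2\Lambda(j)\le2j^2+2j\log(1/w_j).
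\]
The sum in the lemma is thus at most
\[
\frac4t\sum_jw_j\Big\{2+\frac2j\log\frac1{w_j}\Big\}
\le\frac4t\Big(2+\frac2e\Big)\le\frac{11}t ,
\]
where we used $w\log(1/w)\le1/e$ and $\sum_{j\in\mathcal D}1/j=1$.
\end{proof}

\subsection{Proof of Lemma \ref{key}(a)}
Given that $i\in S$ is deleted in the first step of the perturbed fit, the fit
has law $Q_{S\setminus i}$. Lemma \ref{deletion}, applied to the deletion
indicators, therefore gives
\begin{equation}\label{inner}
\sum_{i\in I}\{G(S)-G(S\setminus i)\}_+^2\le11\alpha^2/t
\qquad\mbox{for every }S\subseteq I .
\end{equation}
Let $T_i$ be defined as $T$ is, with $G(S\setminus i)$ in place of $G(S)$. It
does not depend on $Z_i$. Under $\eta_t$ the set $S\setminus i$ has law
$\eta_t(\cdot\mid i\notin S)$, so Lemma \ref{deletion} also gives
$\sum_i(T_i-T)_+^2\le11\sigma^2/t$.

For the other sign, (\ref{tangent}) gives
$T-T_i\le\eta_t^{G/\sigma}\{G(S)-G(S\setminus i)\}$. The measure
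$\eta_t^{G/\sigma}$ is the same for all $i$, so Jensen's inequality and
(\ref{inner}) yield $\sum_i(T-T_i)_+^2\le11\alpha^2/t$.

Changing one validation observation changes $\Mh$ by at most $1/m_0$
uniformly, and hence changes $T$ by at most $1/m_0$. By the Efron--Stein
inequality,
\[
\mathrm{Var}(T)\le11(\sigma^2+\alpha^2)/t+1/m_0\le C\sigma^2/t .
\]

\subsection{Proof of Lemma \ref{key}(b)}
Condition on the validation set. For $\lambda>0$ and $i\in S\subseteq I$,
define
\[
W(S)=Q_Se^{-\lambda\Mh},\qquad L(S)=-\log W(S),\qquad
\Delta_i(S)=L(S\setminus i)-L(S).
\]

\emph{Step 1: the effect of one observation.}
Let $f_r(z_1,\ldots,z_r)\ge0$ be the expectation of
$e^{-\lambda\Mh(c)}-e^{-\lambda}$ when $c$ is fitted to $z_1,\ldots,z_r$ and
$n-r$ draws from $\nu$, in random order. Let $U_r(S)$ be the average of $f_r$
over the $r$-subsets of the observations in $S$, with $U_r(S)=0$ if $r>|S|$ or
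$r<0$. Put
\[
W^0(S)=\sum_{r=0}^n2^{r-n-1}U_r(S).
\]
Then $W(S)$ is $e^{-\lambda}$ plus the average of $W^0(S')$ over the thinnings
$S'$ of $S$ at rate $t$.

The sum $\sum_{i\in S}U_r(S\setminus i)$ equals $|S|U_r(S)$ if $r<|S|$, and is
zero otherwise. Hence $\sum_{i\in S}\{W^0(S\setminus i)-W^0(S)\}\le0$. Let
$\E_i$ denote expectation over $Z_i$ alone. By (A1),
$\int f_r(z,\cdot)\,dP(z)\le e^bf_{r-1}$. Separating the subsets that contain
$i$ gives $\E_iU_r(S)\le U_r(S\setminus i)+e^bU_{r-1}(S\setminus i)$, and so
$\E_iW^0(S)\le(1+2e^b)W^0(S\setminus i)$. Apply these two facts to $S'$ and
average over the thinning. The result is
\begin{equation}\label{two}
\sum_{i\in S}\big(e^{-\Delta_i(S)}-1\big)\le0,
\qquad\quad \E_ie^{\Delta_i(S)}\le3e^b .
\end{equation}

The function $\phi(x)=e^{-x}-1+x$ is nonnegative and satisfies
$x^2\le(2+x_+)\phi(x)$. The first inequality in (\ref{two}) says that
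$\sum_i\phi(\Delta_i)\le\sum_i\Delta_i$. Thus
\begin{equation}\label{self}
\sum_{i\in S}\Delta_i^2\,\one\{\Delta_i\le4b\}\le\zeta\sum_{i\in S}\Delta_i .
\end{equation}
Put $\chi(x)=x^2\one\{x>4b\}$. Since $x^2e^{-x}$ decreases for $x\ge2$, the
second inequality in (\ref{two}) and (A2) give
\begin{equation}\label{tail}
\E_i\chi\{\Delta_i(S)\}\le48b^2e^{-3b}\le1/(2n^2).
\end{equation}

\emph{Step 2: trading an exponential moment for more thinning.}
We show that
\begin{equation}\label{trade}
\zeta\log\eta_te^{L/\zeta}\le\eta_{et}L+D_\lambda,
\qquad\mbox{where}\quad D_\lambda\ge0,\quad\E D_\lambda\le1/n .
\end{equation}
The argument adapts the entropy method behind the bicriterion concentration
inequality of Alon et al.\ (2024), which concerns monotone Lipschitz
functions. Our $L$ need not be monotone or have small increments;
(\ref{self}) and (\ref{tail}) replace those properties.

Let $H(\kappa,s)=\kappa^{-1}\log\eta_se^{\kappa L}$ for $0<\kappa\le1/\zeta$,
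extended continuously by $H(0,s)=\eta_sL$. Let $\eta_{s,\kappa}$ be the
probability measure proportional to $e^{\kappa L}\eta_s$. For any function $g$
of $S$,
$(1-s)\partial_s\eta_sg=\eta_s\sum_{i\in S}\{g(S\setminus i)-g(S)\}$.
Therefore
\[
(1-s)\,\partial_sH
=\frac1\kappa\,\eta_{s,\kappa}\sum_{i\in S}(e^{\kappa\Delta_i}-1)
\ge\eta_{s,\kappa}\sum_{i\in S}\Delta_i .
\]
Also $\partial_\kappa H=\mathrm{Ent}(e^{\kappa L})/(\kappa^2\eta_se^{\kappa L})$,
with entropy taken under $\eta_s$. Use (\ref{ent}) with
$g_i=e^{\kappa L(S\cup i)}$. Writing $h(x)=xe^x-e^x+1$, we obtain
\[
(1-s)\,\partial_\kappa H
\le\frac{s}{\kappa^2}\,\eta_{s,\kappa}\sum_{i\in S}h(\kappa\Delta_i).
\]
Since $h(x)=x^2\int_0^1ye^{xy}\,dy$, we have $h(x)\le x^2$ for $x\le1$ and
$h(x)\le x^2e^x$ for $x\ge0$. Use the first bound when $\Delta_i\le4b$ and the
second otherwise. By (\ref{self}),
\begin{equation}\label{pde}
\partial_\kappa H-\zeta s\,\partial_sH\le D(\kappa,s)
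:=\sum_{i\in I}
\frac{s\,\eta_s\big[e^{\kappa L(S\setminus i)}\chi\{\Delta_i(S\cup i)\}\big]}
{\eta_se^{\kappa L}} .
\end{equation}
The denominator is at least $s\,\eta_se^{\kappa L(S\setminus i)}$. The $i$th
term is therefore at most an average of the values $\chi\{\Delta_i(S\cup i)\}$
with weights that do not involve $Z_i$. By (\ref{tail}),
$\E D(\kappa,s)\le|I|/(2n^2)\le1/n$.

Along the path $s(\kappa)=te^{1-\zeta\kappa}$, the left side of (\ref{pde}) is
the derivative of $H\{\kappa,s(\kappa)\}$. Integrating over
$0\le\kappa\le1/\zeta$ proves (\ref{trade}), with
$D_\lambda=\int_0^{1/\zeta}D\{\kappa,s(\kappa)\}\,d\kappa$.

\emph{Step 3: comparison with the bagged rule.}
Restricting to the event $J=0$ and using Jensen's inequality shows that $L(S)$
is at most $\log2$ plus $\lambda$ times the mean of $\Mh$ over perturbed fits
from $S$ with $J=0$. Now draw $S$ from $\eta_{et}$. The two thinnings together
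delete each index independently with probability at most $4t$. The number
deleted has mean and variance at most $m_0/2$, so it exceeds $m_0$ with
probability at most $2/m_0$. When it does not, the fit with $J=0$ has law
$\overline Q$, by symmetry. Hence
\begin{equation}\label{bag}
\eta_{et}L\le\log2+\lambda\overline M,
\qquad\mbox{where}\quad\overline M=\Mh(\overline Q)+2/m_0 .
\end{equation}

Fix $j\in\mathcal D$, take $\lambda=\gamma j/\alpha$, and write $D_{(j)}$ for
the corresponding $D_\lambda$. Keeping only the term indexed by
$\gamma j\in\mathcal D$ in the definition of $G$ gives
$G\le\alpha\{\gamma j+L/(\gamma j)\}$. Equivalently,
$jG/\sigma\le j^2/2+L/(2\gamma^2)$. Since $2\gamma^2\ge\zeta$ and $H$
increases in $\kappa$, (\ref{trade}) and (\ref{bag}) imply
\[
e^{-j}\big(\eta_te^{jG/\sigma}\big)^{1/j}
\le\exp\left\{-\frac j2+\frac{\overline M}{\sigma}
+\frac{\log2+D_{(j)}}{2\gamma^2j}\right\}.
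\]
By Markov's inequality, with probability at least $1-1/n$ we have
$D_{(j)}\le j$ for all $j\in\mathcal D$. On that event the last fraction is at
most one. As $\sum_je^{-j/2}<1$, summing over $j$ gives
$T\le\overline M+\sigma$. Off the event we use $T\le1$. Thus
\[
\|\{T-\Mh(\overline Q)\}_+\|\le\sigma+2/m_0+n^{-1/2}\le C\sigma .
\]

\subsection{Proof of Lemma \ref{key}(c)}
Let $u$ take values in an interval of length $1/\alpha\ge1$, and let
$\widehat\mu$ be the empirical law of $k$ draws from $\mu$. We claim that
\begin{equation}\label{mc}
\Pr\{|\Psi_{\widehat\mu}(u)-\Psi_\mu(u)|>1\}\le16e^{10/\alpha^2}/k .
\end{equation}
We may assume $0\le u\le1/\alpha$. Both sums inside the logarithms are then at
least $e^{-2}$, so the logarithms differ by at most $e^2$ times the difference
of the sums. The terms with $j>1/\alpha+4$ contribute at most
$e^2\cdot2e^{-4}<1/2$. For the other terms $j\le5/\alpha$, and
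$|x^{1/j}-y^{1/j}|\le|x-y|$ for $x,y\ge1$. Their contribution thus has $L^2$
norm at most $2e^{5/\alpha^2}/\sqrt k$. Chebyshev's inequality gives
(\ref{mc}).

Apply (\ref{mc}) to each $\widehat Q_r$ with $k=R^2$, and to the empirical law
of $S_1,\ldots,S_R$ with $u=G/\sigma$. Outside an event of probability at most
$32e^{10/\alpha^2}/R\le\alpha^2$, we obtain $|\widehat G_r-G(S_r)|\le\alpha$
for all $r$, and then $|\Th-T|\le\alpha+\sigma$. Since $|\Th-T|\le1$ always,
$\|\Th-T\|\le\sigma+2\alpha$.

Next put $\Xi_r=\Psi_{\widehat Q_r}\{(M-\Mh)/\alpha\}$. Inequality
(\ref{tangent}), with $u=-\Mh/\alpha$ and $v=M/\alpha$, gives
\[
M\big(\widehat Q_r^{\,-\Mh/\alpha}\big)\le\widehat G_r+\alpha\Xi_r .
\]
The measure $\widehat Q_r$ is independent of the validation set. By Jensen's
inequality, Hoeffding's lemma and $\alpha^2m_0\ge1$,
\[
\E(\Xi_r)_+^2\le\E e^{\Xi_r}
\le\sum_{j\in\mathcal D}e^{-j}e^{j/(8\alpha^2m_0)}\le1 .
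\]
By (\ref{tangent}), the average of the $\widehat G_r$ is at most
$\Th+2\sigma$. Replacing $\bot$ cannot increase the error. Hence
$\|\{M(\rho_1)-\Th\}_+\|\le2\sigma+\alpha$, which completes the proof of Lemma
\ref{key}.

\subsection{Proof of Theorem \ref{lower}}\label{lowerproof}
The construction resembles a ramp secret sharing scheme (Blakley and Meadows,
1985). Codes and rare informative observations appear in other lower bounds on
error estimation (Gastpar et al., 2024; Luo and Barber, 2024).

We may assume $m\ge\sqrt n$, because a wrapper can ignore observations and
$\eps_*=1$ at $m=\lceil\sqrt n\rceil$. Let $\iota=1$ if $\log_2K\ge m$, and
$\iota=0$ otherwise. Put $\tau=m/n$, $q=400n^2$, $r=\lfloor b/2\rfloor$, and
\[
l=\lceil\min(m,\log_2K)\rceil+10,\quad
g=\Big\lceil\frac{\iota m+l+7}{r}\Big\rceil,\quad
k=\Big\lceil\frac g\tau\Big\rceil,\quad
B=\iota n+rk-7 .
\]
Define $p_0<p_1$ by
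\[
np_1=(\sqrt k+10)^2,\qquad (N+1)p_0=\big(\sqrt{k-g}-10\big)_+^2 .
\]
We have $k/n\le g/m+1/n$, which tends to zero uniformly as $n\to\infty$
because $m\ge\sqrt n$ and $r\ge\log n$. Choose $n_0$ so that $p_1\le0.1$.
Since $\sqrt{(N+1)/n}\le1+\tau$ and $g\le C\{1+\min(m,\log K)/b\}$,
\begin{equation}\label{close}
\sqrt N(\sqrt{p_1}-\sqrt{p_0})\le\tau\sqrt k+\frac g{\sqrt k}+30
\le3\sqrt{\tau g}+30\le\frac C{\eps_*}.
\end{equation}

\emph{Models and algorithms.}
The input space is $\{1,\ldots,q\}\times(\{0,1\}^r\cup\{*\})$. By (A2),
$|\mathcal Z|\le(40n)^22^r\le e^b/2$. A codebook assigns to each
$\theta\in\{1,\ldots,2^B\}$ a label function
$y_\theta:\{1,\ldots,q\}\to\{-1,1\}$ and a hint function
$v_\theta:\{1,\ldots,q\}\to\{0,1\}^r$. Under $P_{\theta,p}$, an index $U$ is
uniform on $\{1,\ldots,q\}$ and $Y=y_\theta(U)$. Independently of $U$, the
input is $(U,v_\theta(U))$ with probability $p$ and $(U,*)$ otherwise.

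Say that $\theta'$ \emph{matches} an observation $((u,v),y)$ if
$v\in\{*,v_{\theta'}(u)\}$ and, when $\iota=1$, also $y=y_{\theta'}(u)$. The
algorithm $\Gamma$ associated with a codebook finds the first $\theta'$ that
matches all $n$ observations, taking $\theta'=1$ if there is none. It returns
the rule $(u,v)\mapsto y_{\theta'}(u)$.

Draw $\theta$ and all entries of the codebook independently and uniformly. We
bound errors on average over this draw.

\emph{The expected error is small at $p_1$.}
With probability at least $0.98$, the $n$ indices are distinct and at least
$k$ observations carry hints. This follows from a union bound and Chebyshev's
inequality. On that event each $\theta'\ne\theta$ matches all observations
with probability at most $2^{-\iota n-rk}=2^{-B-7}$. So the average of
$M_n(\Gamma)$ is at most $0.02+2^{-7}<0.03$, and the average of $M_N(\Gt)$ is
at most $0.155$.

\emph{The expected error is large at $p_0$.}
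Add a test observation $(X_0,Y_0)$ with index $U_0$. With probability at least
$0.98$, the $N+1$ indices are distinct and at most $k-g$ of the observations
carry hints. Condition on such indices and on which observations carry hints.
Let $\mathcal S$ be the set of $\theta'$ that match the $N$ training
observations and agree with the hint in $X_0$, if there is one. Membership
constrains at most $\iota N+r(k-g)\le B-l$ bits. Thus $|\mathcal S|-1$ is
binomial, with $2^B-1$ trials and success probability at least $2^{l-B}$. It
follows that $\E|\mathcal S|^{-1}\le2^{-l}$.

Suppose $\iota=1$. Given the codebook, the training data and $X_0$, the
parameter $\theta$ is uniform on $\mathcal S$. The signs $y_{\theta'}(U_0)$
are independent of one another and of $\mathcal S$. So every prediction of
$Y_0$, even one that uses the whole codebook, errs with probability at least
\[
\frac12-\frac12\,\E\bigg|\frac1{|\mathcal S|}
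\sum_{\theta'\in\mathcal S}y_{\theta'}(U_0)\bigg|
\ge\frac12-\frac12\,2^{-l/2}\ge\frac12-2^{-6}.
\]

Suppose $\iota=0$. Reveal all the hint functions to the wrapper. A call to
$\Gamma$ then amounts to naming some $\theta'$ and receiving $y_{\theta'}$.
Consider a second experiment with the same data and seeds, in which a call
naming $\theta$ is answered with a fixed independent copy of $y_\theta$. In
this experiment the table of answers and the $N+1$ labels consist of
independent random signs, which are independent of $\theta$, the hint functions
and the inputs. The prediction therefore errs with probability $1/2$. Moreover,
$\theta$ is uniform on $\mathcal S$ given $X_0$ and everything the wrapper
sees, so it is named with probability at most
$K\E|\mathcal S|^{-1}\le2^{-10}$. The two experiments coincide unless $\theta$
is named. Hence the true error probability is at least $1/2-2^{-10}$.

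In both cases the average of $M_N(\Gt)$ at $p_0$ is at least
$0.98(1/2-2^{-6})>0.47$.

\emph{Conclusion.}
We can now fix a codebook and a value of $\theta$ such that
$F(p_0)-F(p_1)\ge0.3$, where $F(p)$ denotes $M_N(\Gt)$ under $P_{\theta,p}$.
The Fisher information for $p$ in $N$ observations is
$N/\{p(1-p)\}\le2N/p$. By the Cram\'er--Rao inequality, the derivative in $p$
of the mean of any statistic is bounded in absolute value by $\sqrt{2N/p}$
times its standard deviation. By (\ref{close}),
\[
\int_{p_0}^{p_1}\sqrt{2N/p}\,dp\le C/\eps_* .
\]

Suppose that $\|M(\ct)-M_N(\Gt)\|\le s$ for all $p$. The error of a fixed rule
is affine in $p$, with slope at most one in absolute value. Therefore
$|F'(p)|\le1+s\sqrt{2N/p}$, and integration gives $0.3\le0.1+Cs/\eps_*$.

Suppose instead that $\|\Mt-M_N(\Gt)\|\le s$ for all $p$. Then the bias and
the standard deviation of $\Mt$ are both at most $s$, so
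$0.3\le2s+Cs/\eps_*$.

In either case $s$ is at least a universal multiple of $\eps_*$, which proves
the theorem.
\end{document}
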